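# Boundary Behaviour of Bounded GARCH Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded GARCH (B-GARCH) process never leaves the interval $(-1,1)$. We ask how close it comes to the endpoints. For every model order, the stationary probability of lying within $\varepsilon$ of the boundary is a power of $\varepsilon$ times a slowly varying factor. In the pure ARCH case this factor involves *all* the iterated logarithms of $1/\varepsilon$ that exceed one, with exponents given by the growth of the sumsets of the active lags. With lagged variances, its logarithm is of order $-(\log\log(1/\varepsilon))^2$, and we give an asymptotic equivalent when the variance lags are aperiodic. A visit to the boundary is preceded by an arbitrarily long approach with independent gamma limits, yet extremes do not cluster. We also find the minimax rate for estimating an unknown bound. It is faster than $n^{-1/2}$ exactly when the conditional variance can exceed $1/5$. For the recursion $h_t=(2+Y_{t-1}^2)/9$ it is $n^{-1}\log n\,\log\log n\,\log\log\log n\cdots$.

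## 1 Introduction

The extremes of the GARCH processes of Engle (1982) and Bollerslev (1986) are well understood. The volatility solves a linear random recurrence, so the theorems of Kesten (1973) and Goldie (1991) give Pareto tails, and large values arrive in clusters. This was worked out for ARCH(1) by de Haan et al. (1989), for GARCH(1,1) by Mikosch and Stărică (2000), and for general orders by Basrak et al. (2002).

For series confined to an interval, such as realised correlations, Barreto-Souza (2026) introduced the B-GARCH class. It keeps the GARCH variance equation and uses a symmetric beta conditional law on $(-1,1)$. That paper proves stationarity, ergodicity and likelihood asymptotics for the first-order model. It examines tails through kurtosis inequalities, notes that kurtosis is hard to interpret here, and shows by simulation that the stationary density can be U-shaped. For a bounded series, an extreme event is a close approach to an endpoint. To our knowledge, neither the probability of such an approach nor the way it happens has been studied.

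The difficulty is that volatility changes the *exponent* of the conditional density at the boundary, whereas in classical GARCH it changes the scale. Three lines of work are nearby:

- **Small deviations.** Sharp asymptotics are known for weighted sums of independent positive variables (Lifshits, 1997), including geometric weights (Dunker et al., 1998; Borovkov and Ruzankin, 2008). Our problem leads to such a sum, but each summand affects the exponents of later ones.
- **Extremes without clustering.** Kulik and Soulier (2015) and Papastathopoulos et al. (2017) describe the path after an extreme value, under assumptions on the marginal tail. Here that tail is the unknown.
- **Endpoint estimation.** The theory is classical for a fixed exponent (Ibragimov and Has'minskii, 1981; Smith, 1985). Hall and Van Keilegom (2009) and Jirak et al. (2014) let the exponent vary with a design point, and Gruber and Jirak (2022) treat autoregressions with irregular innovations. In these models the observations do not feed back into the exponent.

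We determine the boundary behaviour produced by this feedback. For example, when $h_t=(2+Y_{t-1}^2)/9$, the stationary density satisfies

$$
f(y)\asymp\frac{1}{\log x\,\cdot\,\log\log x\,\cdot\,\log\log\log x\cdots},\qquad x=\frac1{1-y^2}\to\infty, \tag{1}
$$

where the product runs over all iterated logarithms that are at least one. No fixed number of factors gives the right order. Such products are familiar from the universal prior of Rissanen (1983), where they are built in by design. Here they come from a linear first-order recursion, and they reappear as the minimax rate in a problem with one unknown parameter.

Section 2 contains the results on the stationary law, and Section 3 treats extremes and the estimation of the bound. Examples follow in Section 4 and open questions in Section 5. All proofs are in the Appendix. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ stays between two positive constants.

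## 2 Model specification and boundary properties

For $h\in(0,1)$, let $\operatorname{Beta}(0,h)$ be the law on $(-1,1)$ with density $(1-y^2)^{a-1}/B(a,\tfrac12)$, where $a=(1/h-1)/2$. It has mean zero and variance $h$.

**Definition 2.1** (Barreto-Souza, 2026). The sequence $\{Y_t\}$ is a B-GARCH$(p,q)$ process if, given its past $\mathcal F_{t-1}$, the variable $Y_t$ has law $\operatorname{Beta}(0,h_t)$, where

$$
h_t=\alpha_0+\sum_{i=1}^p\alpha_iY_{t-i}^2+\sum_{j=1}^q\beta_jh_{t-j}. \tag{2}
$$

Here $\alpha_0>0$, the other coefficients are non-negative, and $\alpha_0+\sum_{i=1}^p\alpha_i+\sum_{j=1}^q\beta_j<1$.

We work with the stationary solution indexed by $\mathbb Z$ (Lemma A.1). We assume throughout that $\alpha_i>0$ for some $i\ge1$, since otherwise the observations are independent. Distance from the boundary is measured by

$$
W_t=1-Y_t^2,\qquad F(\varepsilon)=P(W_0\le\varepsilon).
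$$

Define weights $c_j\ge0$, which decay geometrically, by

$$
\sum_{j\ge1}c_jz^j=\frac{\sum_{i=1}^p\alpha_iz^i}{1-\sum_{j=1}^q\beta_jz^j}.
$$

Iterating (2) gives

$$
h_t=h_*-D_t,\qquad D_t=\sum_{j\ge1}c_jW_{t-j},\qquad h_*=\frac{\alpha_0+\sum_{i=1}^p\alpha_i}{1-\sum_{j=1}^q\beta_j}<1. \tag{3}
$$

Thus $h_*$ is the variance that would result if every past observation lay on the boundary. Given $\mathcal F_{t-1}$, the variable $W_t$ has the usual beta law on $(0,1)$ with shape parameters $b_t=(1/h_t-1)/2$ and $1/2$. Put

$$
b=\frac{1/h_*-1}{2},\qquad \kappa=\frac1{2h_*^2},\qquad A=\frac{\Gamma(b+\frac12)}{\sqrt\pi}. \tag{4}
$$

Then $b<b_t\le\bar b$, where $\bar b=(1/\alpha_0-1)/2$.

The results depend on the additive structure of the active lags $S=\{j:c_j>0\}$. Let $d(j)$ be the least number of elements of $S$, with repetition allowed, that sum to $j$. Set $d(0)=0$, and $d(j)=\infty$ if there is no such sum. Define

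$$
H=\{j\ge1:d(j)<\infty\},\qquad N_k=\#\{j:d(j)=k\},
$$

$$
a_j=\sum_{s\le j:\ d(j-s)=d(j)-1}c_s>0\qquad(j\in H).
$$

Finally, let $\ell_0(x)=x$ and $\ell_{k+1}(x)=\log\ell_k(x)$. For $x\ge1$, let $K(x)$ be the index $k$ for which $1\le\ell_k(x)<e$. In this section $\ell_k$ and $K$ are evaluated at $1/\varepsilon$, and $\varepsilon\downarrow0$.

Our first theorem holds for all orders.

**Theorem 2.2.**

*(i) The function $F$ is regularly varying at zero with index $b$, and $F(\varepsilon)=o(\varepsilon^b)$. The density $f$ of $Y_0$ satisfies*

$$
f(y)\sim \frac{bF(1-y^2)}{1-y^2},\qquad |y|\uparrow1.
$$

*In particular, $f(y)\to\infty$ if $h_*>1/3$, and $f(y)\to0$ if $h_*\le1/3$.*

*(ii) Conditionally on $W_0\le\varepsilon$,*

$$
\Big(W_0/\varepsilon,\ \big(\kappa a_j\ell_{d(j)}W_{-j}\big)_{j\in H}\Big)\longrightarrow\Big(U^{1/b},\ (G_j)_{j\in H}\Big)
$$

*in finite-dimensional distributions. Here $U$ is uniform on $(0,1)$, each $G_j$ is gamma with shape $b$ and scale one, and all these variables are independent.*

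**Remark 2.3.** In the B-GARCH(1,0) model, an observation within $\varepsilon$ of the boundary is preceded by one at distance of order $1/\ell_1$. That one is preceded by one at distance of order $1/\ell_2$, and so on. The departure is immediate, because $P(W_1\le w\mid\mathcal F_0)\le Cw^b$ whatever the past.

Each stage of the approach contributes a factor to $F$. Without lagged variances, these factors combine as follows.

**Theorem 2.4.** *Suppose that all $\beta_j$ vanish and that $\alpha_p>0$. Let*

$$
\Lambda=\prod_{j\in H,\ p^2+p\le j<p^2+2p}A(\kappa a_j)^{-b}.
$$

*There is a continuous function $\Psi:[1,e]\to(0,\infty)$ such that*

$$
F(\varepsilon)\sim\Psi(\ell_K)\,\Lambda^K\,\frac{\varepsilon^b}{\big(\ell_1^{N_1}\ell_2^{N_2}\cdots\ell_K^{N_K}\big)^b}. \tag{5}
$$

Now suppose that some $\beta_j$ is positive. Define $\rho\in(0,1)$, $r$ and $\gamma$ by

$$
\sum_{j=1}^q\beta_j\rho^{-j}=1,\qquad r=\log\frac1\rho,\qquad \gamma=\frac{\sum_{i=1}^p\alpha_i\rho^{-i}}{\sum_{j=1}^q j\beta_j\rho^{-j}}.
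$$

Let $g=\gcd\{j:\beta_j>0\}$. Let $\varpi$ be the proportion of residue classes modulo $g$ that contain some $i\ge1$ with $\alpha_i>0$.

**Theorem 2.5.** *Suppose that some $\beta_j$ is positive.*

*(i) We have*

$$
\log\frac{F(\varepsilon)}{\varepsilon^b}=-\frac{b\varpi}{2r}\ell_2^2+O(\ell_2\ell_3). \tag{6}
$$

*(ii) If $g=1$, then $\zeta=\#\{j\ge1:c_j=0\}$ is finite. There is a positive continuous function $\Phi$ with period $r$ such that*

$$
F(\varepsilon)\sim\Phi(\ell_2)\,\varepsilon^b\exp\Big(-\frac b{2r}\ell_2^2\Big)\,\ell_1^{\tau}\prod_{k\ge2}\ell_k^{-bN_k}, \tag{7}
$$

*where $\tau=b(\zeta+\frac12)+r^{-1}\log\{A(\kappa\gamma)^{-b}\}$. The last product is finite, because $\sum_{k\ge2}N_k\le\zeta$.*

**Remark 2.6.** The mechanism is easiest to see for B-GARCH(1,0). Since $b_0\approx b+\kappa\alpha_1W_{-1}$ near the boundary, one expects

$$
Ee^{-xW_0}\approx Ax^{-b}\,Ee^{-(\kappa\alpha_1\log x)W_{-1}}.
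$$

Each step backwards in time therefore takes a logarithm. The number of steps is unbounded as $x\to\infty$, so a proof needs summable errors. These come from a moment bound that is uniform over all non-negative exponential tilts of the past (Lemma A.2).

## 3 Estimation of the bound and asymptotics

Suppose that we observe $X_t=\theta Y_t$ for $t=1,\dots,n$, where the bound $\theta>0$ is unknown. The estimator $\widehat\theta_n=\max_{t\le n}|X_t|$ uses neither the coefficients nor the orders of the model. Define $\varepsilon_n$ by $F(\varepsilon_n)=1/n$.

**Theorem 3.1.** *For each $u>0$, the number of $t\le n$ with $W_t\le u\varepsilon_n$ converges in distribution to a Poisson variable with mean $u^b$. Hence $\{|Y_t|\}$ has extremal index one, and*

$$
P\bigg(\frac{2(\theta-\widehat\theta_n)}{\theta\varepsilon_n}>u\bigg)\longrightarrow\exp(-u^b).
$$

The next theorem says when this rate is optimal. Put

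$$
\delta_n=\begin{cases}\varepsilon_n,&h_*>1/5,\\ n^{-1/2},&h_*\le1/5.\end{cases}
$$

**Theorem 3.2.** *There is $u>0$ such that, for every $\theta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\widetilde\theta_n}\ \max_{\theta'\in\{\theta,\ \theta(1+2u\delta_n)\}}P_{\theta'}\big(|\widetilde\theta_n-\theta'|\ge u\theta\delta_n\big)\ge\frac14.
$$

*The infimum is over all estimators, including those that use the true coefficients in (2). Moreover:*

*(i) If $h_*>1/5$, then $\widehat\theta_n$ attains the rate $\delta_n$, and $\sqrt n\,\delta_n\to0$.*

*(ii) If $h_*\le1/5$, then $\sqrt n\,\varepsilon_n\to\infty$. When the coefficients are known, the rate $\delta_n$ is attained by $\{\sum_{t\le n}X_t^2/(nEY_0^2)\}^{1/2}$.*

**Corollary 3.3.** *Under the conditions of Theorem 2.4,*

$$
\varepsilon_n\asymp n^{-1/b}\Lambda^{-K(n)/b}\prod_{k=1}^{K(n)}\ell_k(n)^{N_k}.
$$

*Under those of Theorem 2.5,*

$$
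\varepsilon_n=n^{-1/b}\exp\Big\{\Big(\frac{\varpi}{2r}+o(1)\Big)(\log\log n)^2\Big\}.
$$

**Remark 3.4.** The threshold $h_*=1/5$ corresponds to $b=2$. For independent data with this exponent, an endpoint can be located at rate $(n\log n)^{-1/2}$ (Woodroofe, 1972). By Theorem 3.2, any ARCH effect removes this logarithmic gain.

## 4 Illustrations

**First-order models.** For B-GARCH(1,0), we have $N_k=1$ and $\Lambda=A(\kappa\alpha_1)^{-b}$. The choice $(\alpha_0,\alpha_1)=(2/9,1/9)$ gives $b=\Lambda=1$. This yields (1) and the rate in the abstract.

For B-GARCH(1,1) with $\beta_1>0$, formula (7) holds with an empty last product and

$$
r=\log(1/\beta_1),\qquad \tau=r^{-1}\log\{A(\kappa\alpha_1)^{-b}\}-b/2.
$$

**Higher-order ARCH models.** The exponent $N_k$ is the number of new elements in the $k$-fold sumset of $S\cup\{0\}$. It equals $p/\gcd S$ for large $k$ (Nathanson, 1972), but its early values depend on the positions of the lags.

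| Active lags $S$ | $N_1,N_2,N_3,\dots$ |
|---|---|
| $\{1,\dots,p\}$ | $p,p,p,\dots$ |
| $\{1,12\}$ | $2,3,\dots,11,12,12,\dots$ |
| $\{1,2,4\}$ | $3,4,4,4,\dots$ |
| $\{1,3,4\}$ | $3,5,4,4,\dots$ |

When all $p$ lags are active, $\Lambda=\prod_{i=1}^pA\{\kappa(\alpha_i+\dots+\alpha_p)\}^{-b}$.

**Designs of Barreto-Souza (2026).** The U-shaped histogram reported for $(\alpha_0,\alpha_1)=(0.25,0.4)$ has $b=7/26$, so the density does diverge at $\pm1$. The Monte Carlo design $(\alpha_0,\alpha_1,\beta_1)=(7\times10^{-7},0.36,0.54)$ has $h_*\approx0.78$. Its density also diverges at $\pm1$, although its variance is only $7\times10^{-6}$. These are limit statements, and in the second design the boundary regime lies far outside the range of a typical sample.

## 5 Conclusion and future research

The boundary exponent of a B-GARCH process depends only on $h_*$. The stationary density diverges at the endpoints when $h_*>1/3$, and the bound can be estimated faster than $n^{-1/2}$ when $h_*>1/5$. The lag structure determines the slowly varying correction.

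Several questions remain. The functions $\Psi$ and $\Phi$ are obtained as limits, and we do not know whether $\Phi$ is non-constant. For $g>1$ we have only the logarithmic expansion (6). It would also be useful to construct confidence intervals for $\theta$ and to treat the model with a dynamic conditional mean.

## Appendix

Constants $C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the model and on quantities declared fixed. We write $\log^+x=\log\max(x,1)$.

The first lemma uses the quantile coupling of Davis and Liu (2016), which Barreto-Souza (2026) applies to the first-order model.

**Lemma A.1.** *There is a stationary solution, unique in law. There is also $\vartheta<1$ such that*

$$
|\operatorname{Cov}(V,\varphi(h_t))|\le C\vartheta^t\|V\|_\infty\operatorname{Lip}(\varphi),\qquad t\ge0,
$$

*for every bounded $\mathcal F_0$-measurable $V$ and every Lipschitz function $\varphi$ on $[\alpha_0,h_*]$.*

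*Proof.* Let $Q_h$ be the quantile function of $Y^2$ under $\operatorname{Beta}(0,h)$. These laws have a monotone likelihood ratio, so $Q_h$ increases with $h$. Their means equal $h$, so $E|Q_h(U)-Q_{h'}(U)|=|h-h'|$ for uniform $U$.

From time one onwards, drive two solutions by the same independent uniforms through $Y_t^2=Q_{h_t}(U_t)$, and by the same independent fair signs. Then $v_t=E|h_t-h_t'|$ satisfies

$$
v_t\le\sum_{i=1}^p\alpha_iv_{t-i}+\sum_{j=1}^q\beta_jv_{t-j},\qquad t>\max(p,q).
$$

Hence $v_t\le C\vartheta^t$, uniformly in the initial values. Solutions started at time $-n$ therefore converge in $L^1$ to a stationary solution, and its law is unique.

For the covariance bound, let $h$ be stationary and start $h'$ from deterministic values with variances in $[\alpha_0,h_*]$. Then $h_t'$ stays in that interval and is independent of $V$. So the covariance equals $\operatorname{Cov}(V,\varphi(h_t)-\varphi(h_t'))$, and the bound follows. ∎

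For a summable non-negative sequence $\mu=(\mu_0,\mu_1,\dots)$, set

$$
L(\mu)=E\exp\Big(-\sum_{j\ge0}\mu_jW_{-j}\Big).
$$

Let $P_\mu$ be the probability measure with density $\exp(-\sum_j\mu_jW_{-j})/L(\mu)$, and let $E_\mu$ be its expectation.

**Lemma A.2.** *Uniformly over such sequences $\mu,\nu$ and over $j\ge0$,*

$$
E_\mu W_{-j}^2\le C(1+\mu_j)^{-2}, \tag{A.1}
$$

$$
|\log L(\mu)-\log L(\nu)|\le C\sum_{i\ge0}\Big|\log\frac{1+\mu_i}{1+\nu_i}\Big|. \tag{A.2}
$$

*Proof.* Under $P$, given $(W_t)_{t<-j}$, the vector $(W_{-j},\dots,W_0)$ has density

$$
\prod_{t=-j}^0\frac{w_t^{b_t-1}(1-w_t)^{-1/2}}{B(b_t,\frac12)}.
$$

Vary only $w=w_{-j}$. The shape $b_{-j}$ does not depend on $w$. For $t>-j$, (3) gives $0\le\partial b_t/\partial w\le Cc_{t+j}$.

Under $P_\mu$, the density of $W_{-j}$ given all the other $W_t$, $t\le0$, is thus proportional to

$$
w^{\bar b-1}(1-w)^{-1/2}e^{-\mu_jw}\,u(w)\,v(w),
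$$

where

$$
u(w)=w^{b_{-j}-\bar b}\prod_{-j<t\le0}w_t^{b_t},\qquad v(w)=\prod_{-j<t\le0}B(b_t,\tfrac12)^{-1}.
$$

Since $\sum_sc_s<\infty$, we have $\sup v/\inf v\le C$. Deleting $v$ therefore changes the second moment by a bounded factor. The function $u$ is non-increasing, so deleting it next can only increase the second moment, by Chebyshev's association inequality. Finally, for fixed $a>0$,

$$
\int_0^1w^{a-1}(1-w)^{-1/2}e^{-\lambda w}\,dw\asymp(1+\lambda)^{-a},\qquad\lambda\ge0.
$$

Taking $a=\bar b+2$ and $a=\bar b$ proves (A.1).

Along $\mu(s)=\mu+s(\nu-\mu)$, (A.1) gives

$$
\Big|\frac{d}{ds}\log L(\mu(s))\Big|\le C\sum_i\frac{|\nu_i-\mu_i|}{1+\mu_i(s)}.
$$

Integrating over $s\in[0,1]$ proves (A.2). ∎

Integrating out the most recent observation corresponds to the map

$$
(T\mu)_j=\mu_{j+1}+\kappa c_{j+1}\log^+\mu_0,\qquad j\ge0.
$$

**Lemma A.3.** *If $\mu_0<1$, then $|\log L(\mu)-\log L(T\mu)|\le\mu_0$. If $\mu_0\ge1$, put*

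$$
\Delta=\sum_{j\ge1}\frac{c_j}{1+\mu_j+\kappa c_j\log\mu_0}.
$$

*Then*

$$
\Big|\log\frac{L(\mu)}{A\mu_0^{-b}L(T\mu)}\Big|\le C\big(\mu_0^{-1}+\Delta+\Delta^2\log\mu_0\big)\le \frac{C}{\sqrt{1+\log\mu_0}}. \tag{A.3}
$$

*Proof.* The first claim follows from stationarity and $0<W_0<1$.

Uniformly in $\lambda\ge1$ and $a\in[b,\bar b]$,

$$
\frac1{B(a,\frac12)}\int_0^1w^{a-1}(1-w)^{-1/2}e^{-\lambda w}\,dw=\frac{\Gamma(a+\frac12)}{\sqrt\pi}\lambda^{-a}e^{O(1/\lambda)}.
$$

For large $\lambda$, this follows from $(1-w)^{-1/2}=1+O(w)$ on $[0,\frac12]$, the remaining range being exponentially small. For bounded $\lambda$ it follows from compactness.

By (3) and (4), $b_0=b+\kappa D_0+\kappa D_0^2/h_0$. Hence

$$
E(e^{-\mu_0W_0}\mid\mathcal F_{-1})=A\mu_0^{-b}e^{-\kappa D_0\log\mu_0}e^Z,
$$

where

$$
Z=O(\mu_0^{-1})+O(D_0)-\frac{\kappa D_0^2}{h_0}\log\mu_0.
$$

Let $\nu=(0,(T\mu)_0,(T\mu)_1,\dots)$. Stationarity gives $L(\nu)=L(T\mu)$, so

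$$
L(\mu)=A\mu_0^{-b}L(T\mu)\,E_\nu e^Z.
$$

By (A.1) and Minkowski's inequality, $(E_\nu D_0^2)^{1/2}\le C\Delta$. For the lower bound, use $\log E_\nu e^Z\ge E_\nu Z$. For the upper bound, the last term of $Z$ is non-positive, so $e^Z\le e^{C/\mu_0}(1+CD_0)$. This proves the first inequality in (A.3).

For the second, note that $\Delta\le1$. Also, $1+z\ge z^{3/4}$ gives $\Delta\le(\kappa\log\mu_0)^{-3/4}\sum_jc_j^{1/4}$ when $\mu_0>1$. ∎

From now on, $x\to\infty$ and $\ell_k=\ell_k(x)$. Put

$$
\mu^x=(x,0,0,\dots),\qquad \mathcal L(x)=L(\mu^x)=Ee^{-xW_0},\qquad\lambda_j=\lambda_j(x)=(T^j\mu^x)_0.
$$

Then $\lambda_0=x$, and induction gives, for $m\ge1$,

$$
(T^m\mu^x)_j=\kappa\sum_{i=0}^{m-1}c_{m+j-i}\log^+\lambda_i,\qquad \lambda_m=\kappa\sum_{s=1}^mc_s\log^+\lambda_{m-s}. \tag{A.4}
$$

**Lemma A.4.** *Fix $j\ge1$. If $j\notin H$, then $\lambda_j=0$. If $j\in H$, then*

$$
\lambda_j=\kappa a_j\ell_{d(j)}+O(\ell_{d(j)+1}). \tag{A.5}
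$$

*For fixed $m\ge1$,*

$$
\mathcal L(x)=Ax^{-b}\Big\{\prod_{j\in H,\ j<m}A(\kappa a_j\ell_{d(j)})^{-b}\Big\}L(T^m\mu^x)\big(1+O(\ell_m^{-1/2})\big). \tag{A.6}
$$

*Proof.* We use induction in (A.4). If $j\notin H$, no $s\in S$ has $j-s\in H\cup\{0\}$, so $\lambda_j=0$.

If $j\in H$, each non-zero term in the sum for $\lambda_j$ has $\log\lambda_{j-s}=\ell_{d(j-s)+1}+O(1)$. Moreover $d(j-s)\ge d(j)-1$ for $s\in S$. The terms with equality have total weight $a_j$, which proves (A.5).

Now apply Lemma A.3 $m$ times. Steps with $\lambda_j=0$ are exact. The other steps have $d(j)\le j<m$, so each has relative error $O(\ell_m^{-1/2})$. By (A.5), so does the replacement of $\lambda_j$ by $\kappa a_j\ell_{d(j)}$. ∎

**Proof of Theorem 2.2.** Fix $m\ge1$ and $s_0,\dots,s_{m-1}\ge0$. Let $I=\{0\}\cup(H\cap[1,m))$ and

$$
\mu'=\mu^x+(s_0\lambda_0,\dots,s_{m-1}\lambda_{m-1},0,0,\dots),\qquad\lambda_j'=(T^j\mu')_0.
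$$

Then $\lambda_0'=(1+s_0)x$ and, for $1\le j<m$,

$$
\lambda_j'=s_j\lambda_j+\kappa\sum_{i<j}c_{j-i}\log^+\lambda_i'.
$$

By induction, $\lambda_j\le\lambda_j'=(1+s_j)\lambda_j+O(1)$ for $j\in I$, and $\lambda_j'=0$ for the other $j<m$.

The sequence $T^m\mu'$ is given by the first formula in (A.4) with $\lambda_i'$ in place of $\lambda_i$. So (A.2) and dominated convergence yield

$$
|\log L(T^m\mu')-\log L(T^m\mu^x)|\le C\sum_{i\in I}\sum_{k\ge1}\frac{c_k}{1+\kappa c_k\log\lambda_i}\longrightarrow0.
$$

Applying Lemma A.3 $m$ times to both sequences, we obtain

$$
E_{\mu^x}\exp\Big(-\sum_{j\in I}s_j\lambda_jW_{-j}\Big)=\frac{L(\mu')}{L(\mu^x)}\longrightarrow\prod_{j\in I}(1+s_j)^{-b}.
$$

Thus, under $P_{\mu^x}$, the variables $\lambda_jW_{-j}$, $j\in I$, converge to independent gamma variables with shape $b$.

To remove the tilt, fix $u>0$ and a bounded continuous function $\varphi$ of $(\lambda_jW_{-j})_{j\in I\setminus\{0\}}$. The function $y\mapsto e^y\mathbf 1\{y\le u\}$ is bounded and continuous almost everywhere. Hence

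$$
\frac{E[\varphi\,\mathbf 1\{xW_0\le u\}]}{\mathcal L(x)}=E_{\mu^x}\big[\varphi\,e^{xW_0}\mathbf 1\{xW_0\le u\}\big]\longrightarrow\frac{u^b}{\Gamma(b+1)}\,E\varphi\big((G_j)_j\big).
$$

Taking $\varphi=1$ proves regular variation and

$$
F(1/x)\sim\mathcal L(x)/\Gamma(b+1). \tag{A.7}
$$

Taking general $\varphi$ and $u\le1$, and using (A.5), proves (ii).

Finally, with $\varepsilon=1-y^2\le\frac12$, conditioning on the past gives

$$
F(\varepsilon)=(1+O(\varepsilon))\,E\frac{\varepsilon^{b_0}}{b_0B(b_0,\frac12)},\qquad \varepsilon f(y)=E\frac{\varepsilon^{b_0}}{B(b_0,\frac12)}. \tag{A.8}
$$

Since $b_0>b$ almost surely, $F(\varepsilon)=o(\varepsilon^b)$. For each $\eta>0$, the event $\{b_0>b+\eta\}$ contributes $O(\varepsilon^{b+\eta})=o(F(\varepsilon))$ to both expectations. Letting $\eta\downarrow0$ gives $\varepsilon f(y)\sim bF(\varepsilon)$. The last claim in (i) follows because $b<1$ exactly when $h_*>1/3$. ∎

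**Proof of Theorem 2.4.** We start with a standard pigeonhole argument. Among any $p$ positive integers smaller than $p$, some non-empty subfamily has a sum divisible by $p$. That subfamily can be replaced by strictly fewer copies of $p$. A shortest representation by elements of $S$ therefore has at most $p-1$ summands other than $p$. If its sum exceeds $(p-1)^2$, it must use $p$.

With $m=p^2+p$, it follows that

$$
d(j+p)=d(j)+1\quad(j\ge p^2),\qquad a_{j+p}=a_j\quad(j\in H,\ j\ge m). \tag{A.9}
$$

For $k>m+p$, the set $\{j:d(j)=k\}$ thus consists of one element from each progression $i,i+p,i+2p,\dots$ with $i\in H\cap[m,m+p)$. In particular, $(N_k)$ is bounded. Define

$$
\Pi(x)=Ax^{-b}\prod_{j\in H:\ d(j)\le K(x)}A\big(\kappa a_j\ell_{d(j)}(x)\big)^{-b},\qquad R(x)=\frac{\mathcal L(x)}{\Pi(x)}.
$$

For large $x$, $\Pi(x)$ is a constant multiple of $\Lambda^{K(x)}x^{-b}\prod_{k=1}^{K(x)}\ell_k^{-bN_k}$.

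We compare $R(e^x)$ with $R(x)$. Apply (A.6) at $x$ with $m$ steps and at $e^x$ with $m+p$ steps. The factors left uncancelled are those with $j\ge m$ in $\Pi(x)$ and those with $j\ge m+p$ in $\Pi(e^x)$. They agree under $j\mapsto j+p$, by (A.9) and the identities $K(e^x)=K(x)+1$ and $\ell_{k+1}(e^x)=\ell_k(x)$. Therefore

$$
\frac{R(e^x)}{R(x)}=\frac{L(T^{m+p}\mu^{e^x})}{L(T^m\mu^x)}\big(1+O(\ell_{m+p}(x)^{-1/2})\big).
$$

By (A.4), the two sequences on the right have $j$th coordinates

$$
\kappa\sum_{i=m-p}^{m-1}c_{m+j-i}\log^+\lambda_{i+p}(e^x)\qquad\text{and}\qquad\kappa\sum_{i=m-p}^{m-1}c_{m+j-i}\log^+\lambda_i(x).
$$

Both vanish for $j\ge p$. If $i\notin H$, both logarithms are zero. If $i\in H$, both equal $\ell_{d(i)+1}(x)+O(1)$, by (A.5) and (A.9). The non-zero coordinates thus have ratios $1+O(1/\ell_m(x))$, and (A.2) gives

$$
\log R(e^x)-\log R(x)=O\big(\ell_{m+p}(x)^{-1/2}\big).
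$$

Let $\exp_k$ be the $k$-fold iterate of the exponential function. Along $x=\exp_k(y)$, the last bound is summable over large $k$, uniformly in $y\in[1,e)$. Hence the functions $y\mapsto\log R(\exp_k(y))$ converge uniformly on $[1,e)$. Each extends continuously to $[1,e]$, so the limit does too. Since $x=\exp_{K(x)}(\ell_{K(x)}(x))$, formula (5) follows from (A.7). ∎

**Proof of Theorem 2.5.** We first record the behaviour of the weights. If $g=1$, then $1/\rho$ is a simple zero of $1-\sum_j\beta_jz^j$. By the triangle inequality, it is the only zero in $|z|\le1/\rho$. Partial fractions give, for some $\omega<1$,

$$
c_j=\gamma\rho^j\big(1+O(\omega^j)\big). \tag{A.10}
$$

For general $g$, apply the same argument to $(1-\sum_j\beta_jz^j)^{-1}$ as a function of $z^g$. It shows that $c_j\asymp\rho^j$ for large $j$ in the residue classes counted by $\varpi$, and that $c_j=0$ in the other classes.

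(i) For large $x$, induction in (A.4) gives $\lambda_j\le C\ell_1\le x$ for all $j\ge1$. Using (A.4) again, we get

$$
0\le\lambda_j-\kappa c_j\ell_1\le C\ell_2,\qquad \log^+\lambda_j=\log^+(\kappa c_j\ell_1)+O(\ell_3),
$$

uniformly in $j\ge1$.

Let $J=\lceil\ell_2/r\rceil$. By (A.4), the coordinates of $T^J\mu^x$ sum to at most $C\rho^J\ell_1+C\ell_2\sum_ssc_s=O(\ell_2)$. Hence $\log L(T^J\mu^x)=O(\ell_2)$.

Lemma A.3 gives $\log L(\mu)=-b\log^+\mu_0+\log L(T\mu)+O(1)$ for every $\mu$. Applying this $J$ times,

$$
\log\mathcal L(x)=-b\ell_1-b\sum_{1\le j<J}\log^+(\kappa c_j\ell_1)+O(\ell_2\ell_3).
$$

Apart from finitely many indices, the summand is $\ell_2-rj+O(1)$ in the classes counted by $\varpi$, and zero elsewhere. The sum is therefore $\varpi\ell_2^2/(2r)+O(\ell_2)$. With (A.7), this proves (6).

(ii) By (A.10), $\zeta$ is finite. We begin with exactly geometric tilts, and let $M(y)=L((y\rho^j)_{j\ge0})$. For $y\ge2$,

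$$
\sum_{j\ge0}\frac{\rho^j}{1+y\rho^j}\le\frac{C\log y}{y}. \tag{A.11}
$$

For $\mu=(y\rho^j)_j$, this gives $\Delta=O(y^{-1}\log y)$ in Lemma A.3. Also $(T\mu)_j=y\rho^{j+1}+\kappa c_{j+1}\log y$. So (A.2), (A.3) and (A.11) yield

$$
\log M(y)=\log A-b\log y+\log M(\rho y)+O(y^{-1}\log^2y). \tag{A.12}
$$

We solve this relation in the classical way (compare de Bruijn, 1948, and Dunker et al., 1998). The polynomial

$$
Q(u)=-\frac b{2r}u^2+\Big(\frac{\log A}r-\frac b2\Big)u
$$

satisfies $Q(u)-Q(u-r)=\log A-bu$. Hence $\chi(u)=\log M(e^u)-Q(u)$ satisfies $\chi(u)-\chi(u-r)=O(u^2e^{-u})$. It follows that $\chi(u+kr)$ converges locally uniformly, as $k\to\infty$, to a continuous $r$-periodic function $\chi_\infty(u)$. Moreover,

$$
\log M(e^u)=Q(u)+\chi_\infty(u)+o(1),\qquad u\to\infty. \tag{A.13}
$$

Now fix $m$ so large that $c_j>0$ for $j\ge m$. By (A.4) and (A.5),

$$
0\le(T^m\mu^x)_j-\kappa c_{m+j}\ell_1\le C_m\rho^j\ell_2.
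$$

By (A.2) and (A.11), replacing $T^m\mu^x$ by $(\kappa c_{m+j}\ell_1)_j$ changes $\log L$ by $O(\ell_2^2/\ell_1)$. By (A.2) and (A.10), replacing $c_{m+j}$ by $\gamma\rho^{m+j}$ then changes it by at most $C_1\omega^m$, where $C_1$ does not depend on $m$. Thus

$$
|\log L(T^m\mu^x)-\log M(\kappa\gamma\rho^m\ell_1)|\le C_1\omega^m+o(1).
$$

By (A.12), $M(\kappa\gamma\rho\ell_1)$ is asymptotic to a constant multiple of $\ell_1^{-b(m-1)}M(\kappa\gamma\rho^m\ell_1)$. The product in (A.6) is a constant multiple of $\ell_1^{-b(m-1-\zeta)}\prod_{k\ge2}\ell_k^{-bN_k}$. Consequently, the logarithm of

$$
\frac{\mathcal L(x)}{x^{-b}\,\ell_1^{b\zeta}\,M(\kappa\gamma\rho\ell_1)\prod_{k\ge2}\ell_k^{-bN_k}}
$$

has finite upper and lower limits that differ by at most $2C_1\omega^m$. This ratio does not depend on $m$, so it converges to a positive constant. Substituting $u=\ell_2+\log(\kappa\gamma)-r$ in (A.13) and using (A.7) proves (7). ∎

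**Proof of Theorem 3.1.** We use the following Poisson limit theorem (Freedman, 1974; Durrett and Resnick, 1978). Let $E_{n,t}\in\mathcal F_t$ be events, and put $\pi_{n,t}=P(E_{n,t}\mid\mathcal F_{t-1})$. If $\max_{t\le n}\pi_{n,t}\to0$ and $\sum_{t\le n}\pi_{n,t}\to\lambda$ in probability, with $\lambda$ constant, then $\sum_{t\le n}\mathbf 1_{E_{n,t}}$ converges in law to a Poisson variable with mean $\lambda$.

Take $E_{n,t}=\{W_t\le u\varepsilon_n\}$ and write $\pi_{n,t}=\varphi_n(h_t)$. Bounding the beta integral and its derivative in the shape parameter gives, on $[\alpha_0,h_*]$,

$$
\|\varphi_n\|_\infty\le C\varepsilon_n^b,\qquad\operatorname{Lip}(\varphi_n)\le C\varepsilon_n^b\log(1/\varepsilon_n).
$$

Regular variation gives $\varepsilon_n=n^{-1/b+o(1)}$ and $E\sum_{t\le n}\pi_{n,t}=nF(u\varepsilon_n)\to u^b$. By Lemma A.1,

$$
\operatorname{Var}\Big(\sum_{t\le n}\pi_{n,t}\Big)\le Cn\varepsilon_n^{2b}\log(1/\varepsilon_n)=n^{-1+o(1)}.
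$$

The Poisson limit follows. In particular, $P(\min_{t\le n}W_t>u\varepsilon_n)\to e^{-u^b}$. Independent variables with the same marginal law have the same limit, so the extremal index is one. The last claim follows from $\widehat\theta_n/\theta=(1-\min_{t\le n}W_t)^{1/2}$. ∎

**Proof of Theorem 3.2.** By scaling, it suffices to compare $\theta=1$ with $\theta'=1+\delta$ for small $\delta$. We also reveal $(Y_t)_{t\le0}$, whose law does not depend on the bound. This can only increase the total variation distance between the two laws of the data.

Let

$$
f_{a,s}(x)=\frac{(1-x^2/s^2)^{a-1}}{sB(a,\frac12)}\,\mathbf 1\{|x|<s\}.
$$

Under the two bounds, the conditional densities of $X_t$ are $f_{b_t,1}$ and $f_{b_t',1+\delta}$. Here $b_t'$ is computed from $X_i/(1+\delta)$ in place of $X_i$ for $1\le i<t$. Almost surely under $\theta=1$, we have $b_t'\in[b,\bar b]$ and $|b_t'-b_t|\le C\delta$. All expectations in the lower bound are taken under $\theta=1$.

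*The distance for one observation.* We claim that

$$
\eta_t:=\frac12\int\big(f_{b_t,1}^{1/2}-f_{b_t',1+\delta}^{1/2}\big)^2\le C\Big(\delta^2+\delta^{b_t}+\delta^2\int_\delta^1v^{b_t-3}\,dv\Big). \tag{A.14}
$$

The change of shape contributes $O(\delta^2)$, because the Fisher information for $a$ is bounded on $[b,\bar b]$. For the change of scale, both $f_{a,1}$ and $f_{a,1+\delta}$ give mass $O(\delta^a)$ to $\{|x|>1-\delta\}$. For $|x|\le1-\delta$ and $s\in[1,1+\delta]$, we have $1-x^2/s^2\asymp1-|x|$, and so

$$
|\partial_sf_{a,s}^{1/2}(x)|\le C(1-|x|)^{(a-3)/2}.
$$

Integrating proves (A.14).

If $b<2$, fix $b^\circ\in(b,2)$. Then (A.14) gives $\eta_t\le C\delta^{\min(b_t,b^\circ)}$. By (A.8) and regular variation,

$$
E\eta_t\le C\big(E\delta^{b_0}+\delta^{b^\circ}\big)\le CF(\delta).
$$

If $b\ge2$, choose $j\in S$. The integral in (A.14) is at most $(b_t-2)^{-1}\le(\kappa c_jW_{t-j})^{-1}$. This has finite mean because $F(\varepsilon)=O(\varepsilon^2)$. Hence $E\eta_t\le C\delta^2$.

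Take $\delta=2u\delta_n$ and put $e_n=\sum_{t\le n}E\eta_t$. In both cases, $\limsup_n e_n\le Cu^{\min(b,2)}$.

*The distance for the whole sample.* We use the stopping argument for Hellinger processes (compare Jacod and Shiryaev, 2003, Chapter V). Let

$$
V_t=\prod_{i=1}^t\bigg(\frac{f_{b_i',1+\delta}(X_i)}{f_{b_i,1}(X_i)}\bigg)^{1/2},\qquad\sigma=\min\big(n,\ \inf\{t:V_t>2\}\big).
$$

Then $V_t^2$ is a supermartingale starting at one, and $E(V_t\mid\mathcal F_{t-1})=V_{t-1}(1-\eta_t)$. Therefore

$$
E(V_\sigma-1)^2\le2(1-EV_\sigma)=2E\sum_{t\le\sigma}V_{t-1}\eta_t\le4e_n.
$$

The total variation distance is

$$
E(1-V_n^2)_+\le P(\sigma<n)+2E|1-V_\sigma|\le4e_n+4\sqrt{e_n}.
$$

For small $u$, this is eventually at most $1/2$. The events $\{|\widetilde\theta_n-1|<u\delta_n\}$ and $\{|\widetilde\theta_n-\theta'|<u\delta_n\}$ are disjoint. The two error probabilities thus sum to at least $1/2$, which proves the lower bound.

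*Attainment.* We have $b<2$ exactly when $h_*>1/5$. Part (i) follows from Theorem 3.1 and $\varepsilon_n=n^{-1/b+o(1)}$.

If $b\ge2$, then $1/n=F(\varepsilon_n)=o(\varepsilon_n^2)$, so $\sqrt n\,\varepsilon_n\to\infty$. Lemma A.1 gives $\operatorname{Cov}(Y_0^2,Y_t^2)=\operatorname{Cov}(Y_0^2,h_t)=O(\vartheta^t)$ for $t\ge1$. The sample second moment therefore has variance $O(1/n)$, which proves (ii). ∎

**Proof of Corollary 3.3.** Put $x=1/\varepsilon_n$. Since $\log x\sim b^{-1}\log n$, we have $\ell_2(x)-\ell_2(n)=O(1)$. The second claim now follows from (6).

Formula (5) gives the first claim with $K$ and $\ell_k$ evaluated at $x$ instead of $n$. Let $K_0=\min(K(x),K(n))$. The logarithm has Lipschitz constant $1/e$ on $[e,\infty)$ and $1$ on $[1,\infty)$. Hence

$$
|\ell_k(x)-\ell_k(n)|\le Ce^{-k},\qquad2\le k\le K_0+1.
$$

Since $(N_k)$ is bounded, the sums $\sum_{k=1}^{K_0}N_k\ell_{k+1}$ at $x$ and at $n$ differ by $O(1)$. For large $n$, the same display shows that $|K(x)-K(n)|\le1$ and that any extra factor is bounded above and away from zero. ∎
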